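# From Noisy Data to Limits on Model Reduction: A Sharp Bound on the Discarded Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samari, Sandberg, Johansson, and Lavaei use a semidefinite program (SDP) to build a reduced-order model (ROM) from one trajectory of an unknown linear system with $n$ measured states, $m$ inputs, and disturbances bounded by $\varepsilon$. Their certificate says that the system can follow the ROM. This paper determines how closely a ROM can, in turn, follow the system. For a disturbance-free experiment from rest, feasibility of the SDP forces every ROM of order $\hat n=n-mL$ to miss the recorded states by a mean-square error of at least $\varepsilon^2m(1^2+2^2+\dots+L^2)$, whatever the system, input, and horizon. This value is the exact infimum, and we also find the infimum for each contraction rate prescribed in the SDP. For arbitrary admissible disturbances and initial states, the bound holds with $m+2$ in place of $m$ and two fewer discarded states. When $n-\hat n\ge12(m+18)$, a root-mean-square error of order $\varepsilon(n-\hat n)^{3/2}/m$ is unavoidable for any method that certifies all systems consistent with the SDP's energy bound, even with nonlinear interfaces.

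## I. Introduction

In hierarchical control, a controller is designed for a reduced-order model (ROM) and transferred to the original system by an interface function. A simulation function (SF) bounds the resulting error [2]. The recent framework [1] obtains all three objects from one noisy input–state trajectory by solving a semidefinite program (SDP).

That guarantee runs in one direction: the system can imitate the ROM. Model reduction usually asks for the converse too, so that the small model accounts for what the large one does. Can [1] be improved to deliver this up to a fixed multiple of the noise level? The mildest test is whether the ROM can reproduce the one trajectory from which it was built.

We show that every ROM fails this test when many states are discarded per input. The discarded directions must be excited, since otherwise the data cannot exclude an unstable mode among them. Exciting each at the noise level would cost an error of about $\varepsilon\sqrt{n-\hat n}$. The true cost is larger by a factor of order $(n-\hat n)/m$. Informally, the inputs reach these directions through chains of that length, along which the uncertainty accumulates.

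**Related Literature and Core Contribution.** The main constraint of [1] comes from the matrix S-lemma [3] and belongs to the informativity framework [4]. It replaces a samplewise disturbance bound by an energy bound, a relaxation examined in [5].

Three lines of work give related limitations. In the first, [6]–[8] construct particular underactuated systems that are exponentially hard to identify or stabilize, and [9] bounds the statistical risk of data-driven controllers. In the second, [10]–[12] bound small Gramian eigenvalues from above under spectral assumptions on the system. The third is closest to ours. Peregudin and Dinh [13] find exact noise ceilings for scalar experiments with bounded inputs, and obtain a multidimensional obstruction by altering one real mode; see also [14] on the noise tolerance of a record. We use the same device of exhibiting a consistent unstabilizable model, but the obstruction in [13] concerns one mode and has no dimension factor.

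Our bounds hold for every system and constrain the whole lower spectrum of the data. To our knowledge, they are the first of this kind.

1. Feasibility of the SDP forces the singular values of the state data to satisfy a weighted Hardy inequality, which gives an explicit error bound (Theorem 3.1).
2. For disturbance-free experiments from rest, with $m$ dividing $n-\hat n$, weighted delay lines show that this bound is exact (Theorem 3.2).
3. Under the same energy bound, and for $n-\hat n\ge12(m+18)$, no other SF or interface gains more than a constant factor over the best tuning of the SDP (Theorem 3.5).

Section IV also treats the samplewise bound for disturbance-free records.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|v|_Q^2=v^\top Qv$. Singular values $\sigma_i(\cdot)$ are in nonincreasing order and padded with zeros. We use four standard facts, the first three from [15] and the last from [16].

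- **(F1)** Let $M\succeq0$. If $\Pi$ is an orthogonal projector of rank $k$, then $\operatorname{tr}(\Pi M)$ is at least the sum of the $k$ smallest eigenvalues of $M$. If $0\preceq D\preceq I$ and $\operatorname{tr}D\le k$, then $\operatorname{tr}(DM)$ is at most the sum of the $k$ largest.
- **(F2)** If $X^\top V$ has $k$ columns and they are orthonormal, then $\sigma_i(X)\,\sigma_{k+1-i}(V)\ge1$ for $i\le k$.
- **(F3)** For $M,N\succeq0$, one has $\|M^{1/2}-N^{1/2}\|\le\|M-N\|^{1/2}$.
- **(F4)** If $JJ^\top\preceq NN^\top$, then $J=N\Gamma$ for some $\Gamma$ with $\|\Gamma\|\le1$.

## II. Problem Formulation

### A. Systems, Records, and ROMs

As in [1], the system is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=x(k),\qquad |w(k)|\le\varepsilon,$$
with unknown $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and known $\varepsilon>0$.

**Definition 2.1.** A *record* of horizon $T$ consists of
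$$X=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)],\quad U=[u(0)\ \cdots\ u(T-1)].$$
We set $H=[U^\top\ X^\top]^\top$ and $\sigma_i=\sigma_i(X)$. The unmeasured matrix $W=X_+-AX-BU$ satisfies $\operatorname{tr}(WW^\top)\le\varepsilon^2T$. The record is *disturbance-free* if $W=0$, and *from rest* if $x(0)=0$.

Nothing is assumed about stability, controllability, or the choice of input. A disturbance-free record must still be certified against the declared bound $\varepsilon$.

**Definition 2.2.** A *ROM of order $\hat n$* is a system $\hat x(k+1)=\hat A\hat x(k)+\hat B\hat u(k)$, $\hat y(k)=\hat C\hat x(k)$, with $\hat C\in\mathbb R^{n\times\hat n}$. The *discarded energy* of a record at this order is
$$\delta_{\hat n}^2=\frac1T\sum_{i>\hat n}\sigma_i^2 .$$

ROM outputs lie in a subspace of dimension at most $\hat n$. By the Eckart–Young theorem, every trajectory of every such ROM therefore satisfies
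$$\max_{k<T}|x(k)-\hat y(k)|^2\ \ge\ \frac1T\sum_{k<T}|x(k)-\hat y(k)|^2\ \ge\ \delta_{\hat n}^2 .$$
A suitable fully actuated ROM attains the last inequality. We allow $\hat n=0$, in which case $\delta_0$ is the root-mean-square amplitude of the record.

### B. Certificates from Data

The framework [1] certifies all systems in
$$\mathcal C_2=\{(A',B'):\ \|X_+-A'X-B'U\|\le\varepsilon\sqrt T\}.$$
Its SDP [1, Theorem 3.3] has tuning parameters $\kappa\in(0,1)$ and $\mu_i>0$, which determine the contraction rate
$$\varrho=\sqrt{\kappa/(1+\mu_1+\mu_2+\mu_3)}\in(0,1).$$

**Definition 2.3.** A record is *$\varrho$-certifying* if there exist $Q\succ0$ and $K\in\mathbb R^{m\times n}$ such that, for all $v,b\in\mathbb R^n$ and $a\in\mathbb R^m$,
$$\varrho^2|v|_Q^2-|K^\top a+b|_Q^2+|X_+^\top v-U^\top a-X^\top b|^2\ \ge\ \varepsilon^2T|v|^2. \tag{1}$$

This is exactly the main constraint $\mathcal Q_1-\bar\mu\mathcal Q_2\succeq0$ of [1]. To see it, take the Schur complement of the last diagonal block and note that $\bar P\succ0$ forces $\bar\mu>0$. Then put $K=G\bar P^{-1}$ and $Q=(1+\mu_1+\mu_2+\mu_3)\bar P/\bar\mu$. The other constraints of the SDP are
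$$X_+K_1=XK_1\hat A,\qquad XK_2=0,\qquad \mathbf 1^\top K_1\mathbf 1\ge\eta,\qquad \bar P\preceq\beta I, \tag{2}$$
where $\eta>0$ and $\hat A$ are fixed and $K_1,K_2,\beta$ are variables.

Taking $a=B'^\top v$ and $b=A'^\top v$ in (1) shows that $K$ stabilizes every member of $\mathcal C_2$. A weaker requirement is that each member be stabilizable. This is necessary for any finite closeness guarantee over $\mathcal C_2$, even if the interface is nonlinear, has memory, and is told which member is the true system. Indeed, a bounded disturbance can drive an uncontrollable mode of modulus at least one to infinity, whatever the input.

## III. Lower Bounds and Extremal Systems

In the proofs of this section, all signals are rescaled so that $\varepsilon^2T=1$.

### A. A Bound for the SDP

We call positive weights $d_1,\dots,d_\ell$ *$\varrho$-admissible* if they satisfy the Hardy inequality
$$\sum_{j=1}^{\ell}d_j\varphi_j^2\le\sum_{j=1}^{\ell}(\varrho\varphi_j-\varphi_{j-1})^2\qquad\text{for all }\varphi\in\mathbb R^\ell,\ \text{with }\varphi_0=0. \tag{3}$$
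We also define
$$S_\varrho(L)=\sum_{l=1}^{L}\big(\varrho^{-1}+\varrho^{-2}+\dots+\varrho^{-l}\big)^2 .$$
As $\varrho$ increases to $1$, this decreases to $L(L+1)(2L+1)/6$. The following theorem is the main result.

**Theorem 3.1.** Consider a $\varrho$-certifying record of any system. Let $p$ equal $m$, increased by one if $x(0)\ne0$ and by one more if $W\ne0$. Let $r=0$ if $W=0$, and $r=2$ otherwise. Then $\sigma_n>0$, and the following hold.

(i) Put $s_i=\sigma_{n-r+1-i}/(\varepsilon\sqrt T)$ for $1\le i\le n-r$. For every integer $1\le\ell\le(n-r)/p$, the weights
$$d_j=\frac1p\sum_{i=(j-1)p+1}^{jp}s_i^{-2},\qquad j=1,\dots,\ell,$$
are $\varrho$-admissible.

(ii) If $L=\lfloor(n-\hat n-r)/p\rfloor\ge1$, then
$$\delta_{\hat n}^2\ \ge\ \varepsilon^2p\,S_\varrho(L)\ >\ \varepsilon^2p\,\frac{L(L+1)(2L+1)}6. \tag{4}$$

*Proof.* The proof has four steps. The first two reduce (1) to inequalities between eigenvalues, and the last two sum them.

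*Step 1: Diagonalization.* Setting $v=0$ and $a=0$ in (1) gives $XX^\top\succeq Q\succ0$, so $\sigma_n>0$. Choose a basis $z_1,\dots,z_n$ that is orthonormal for the inner product $v^\top XX^\top v'$ and orthogonal for $Q$. Order it so that $q_i=|z_i|_Q^2$ satisfies $1\ge q_1\ge\dots\ge q_n>0$. Define
$$h_i=\frac{q_i}{1-q_i}\ \text{ if }q_i\le\tfrac12,\qquad h_i=1\ \text{ otherwise}.$$

Write a least-squares fit as $X_+=A_0X+B_0U+E$ with $EH^\top=0$. Then $\operatorname{tr}(EE^\top)\le\operatorname{tr}(WW^\top)\le1$. Expand $(A_0+B_0K)^\top v=\sum_if_i(v)z_i$, and substitute
$$a=B_0^\top v,\qquad b=A_0^\top v+\sum_ih_if_i(v)z_i$$
into (1). Since $q_i(1+h_i)^2-h_i^2\ge h_i$, we obtain
$$\varrho^2|v|_Q^2\ \ge\ |v|^2-|E^\top v|^2+\sum_ih_if_i(v)^2\qquad\text{for all }v. \tag{5}$$

Let $\mathcal V$ consist of the vectors orthogonal to the columns of $B_0$, to $x(0)$, and, if $W\ne0$, to a leading eigenvector of $EE^\top$. Its codimension is at most $p$, and $|E^\top v|^2\le|v|^2/2$ on $\mathcal V$. For $v\in\mathcal V$, the decomposition
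$$X_+^\top v=\sum_if_i(v)X^\top z_i+E^\top v$$
is orthogonal. Moreover, $|X_+^\top v|\ge|X^\top v|$ because $v^\top x(0)=0$. Hence
$$\sum_if_i(v)^2+|E^\top v|^2\ \ge\ |X^\top v|^2\qquad\text{for }v\in\mathcal V. \tag{6}$$

We claim that $q_i\le1/2$ for $i>p$. Otherwise $h_1=\dots=h_{p+1}=1$. By counting dimensions, some nonzero $v\in\mathcal V$ has $f_i(v)=0$ for all $i>p+1$. For this $v$, (5) and (6) give
$$\varrho^2|X^\top v|^2\ge\varrho^2|v|_Q^2\ge|v|^2-2|E^\top v|^2+|X^\top v|^2\ge|X^\top v|^2,$$
which contradicts $\varrho<1$. Thus $h_i=q_i/(1-q_i)$ whenever $i>p$.

*Step 2: Trace inequalities.* Fix $k\in\{0,p,\dots,(\ell-1)p\}$ and put $M=n-k-p$. Choose a basis $v_1,\dots,v_{n-k}$ of $\operatorname{span}(z_{k+1},\dots,z_n)$, orthonormal for the same inner product, whose first $M$ members lie in $\mathcal V$. Then $\sum_t|v_t|_Q^2=\sum_{i>k}q_i$.

Let $\Phi$ have the columns $(f_1(v_t),\dots,f_n(v_t),E^\top v_t)\in\mathbb R^{n+T}$ for $t\le M$. By (6), $\Phi^\top\Phi\succeq I_M$, so $\Phi\Phi^\top$ dominates an orthogonal projector of rank $M$. Applying (F1) to $\operatorname{diag}(h_1,\dots,h_n,I_T)$ yields
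$$\sum_{t\le M}\Big(\sum_ih_if_i(v_t)^2+|E^\top v_t|^2\Big)\ \ge\ \sum_{i>k+p}h_i .$$

Let $D$ be obtained from $EE^\top$ by doubling every eigenvalue except the leading one. Then $EE^\top\preceq D\preceq I$, $\operatorname{tr}D\le r$, and $v^\top Dv=2|E^\top v|^2$ on $\mathcal V$. Summing (5) over the columns of $V=[v_1\ \cdots\ v_{n-k}]$ now gives
$$\varrho^2\sum_{i>k}q_i-\sum_{i>k+p}h_i\ \ge\ \operatorname{tr}\big((I-D)VV^\top\big)\ \ge\ \sum_{i=1}^{n-k-r}\sigma_i^{-2}=\sum_{i=k+1}^{n-r}s_i^{-2}, \tag{7}$$
where the second inequality uses (F1) and (F2).

*Step 3: Proof of (i).* Put $c_j=\varrho\varphi_j-\varphi_{j-1}$, so that $\varphi_j=\sum_{t\le j}\varrho^{-(j-t+1)}c_t$. Replacing each $c_t$ by $|c_t|$ preserves the right side of (3) and does not decrease the left. We may therefore assume $0\le\varphi_1\le\dots\le\varphi_\ell$.

Multiply (7) at $k=(j-1)p$ by $\varphi_j^2-\varphi_{j-1}^2$ and sum over $j\le\ell$. With $\psi_i=\varphi^2_{\min(\lceil i/p\rceil,\ell)}$ for $i\ge1$ and $\psi_i=0$ for $i\le0$, this gives
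$$p\sum_{j\le\ell}d_j\varphi_j^2\ \le\ \sum_{i=1}^n\big(\varrho^2\psi_iq_i-\psi_{i-p}h_i\big).$$
We bound the terms on the right using the following consequence of Cauchy–Schwarz:
$$q\alpha^2-\frac q{1-q}\beta^2\le(\alpha-\beta)^2\qquad(0<q<1,\ \alpha,\beta\in\mathbb R). \tag{8}$$
A term with $i\le p$ is at most $c_1^2$, since $q_i\le1$. A term with $2\le j=\lceil i/p\rceil\le\ell$ is at most $c_j^2$ by (8). A term with $i>\ell p$ equals $\varphi_\ell^2(\varrho^2q_i-h_i)\le0$. This proves (3).

*Step 4: Proof of (ii).* Take $\ell=L$ and
$$c_j^\star=\varrho^{-1}+\dots+\varrho^{-(L+1-j)},\qquad \varrho\varphi_j^\star-\varphi_{j-1}^\star=c_j^\star,\qquad\varphi_0^\star=0. \tag{9}$$
With $c_{L+1}^\star=0$, we have $\varrho c_j^\star-c_{j+1}^\star=1$. Summation by parts gives $\sum_j\varphi_j^\star=\sum_j(c_j^\star)^2=S_\varrho(L)$. The values $s_1,\dots,s_{pL}$ come from singular values of index greater than $\hat n$. Two applications of Cauchy–Schwarz, followed by (3), yield
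$$\frac{\delta_{\hat n}^2}{\varepsilon^2}\ge\sum_{i\le pL}s_i^2\ge p\sum_{j\le L}\frac1{d_j}\ge p\,\frac{(\sum_j\varphi_j^\star)^2}{\sum_jd_j(\varphi_j^\star)^2}\ge p\,S_\varrho(L).\qquad\blacksquare$$

### B. Extremal Systems

The next theorem is a converse for disturbance-free records from rest.

**Theorem 3.2.** Fix $\varrho\in(0,1)$.

(i) Consider $m$ nonempty lists $(s_1,\dots,s_\ell)$ of positive numbers, of possibly different lengths adding up to $n$. Suppose that the weights $d_j=s_j^{-2}$ of each list are $\varrho$-admissible. Then some system with $n$ states and $m$ inputs has a disturbance-free $\varrho$-certifying record from rest, with $T=\operatorname{rank}H=n+m$, whose singular values are the listed numbers times $\varepsilon\sqrt T$. The constraints (2) are also feasible with $\hat A=I_{\hat n}$, for any $\hat n\ge1$.

(ii) Let $n=\hat n+mL$ with $L\ge1$. Over all systems with $n$ states and $m$ inputs, and all their disturbance-free $\varrho$-certifying records from rest,
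$$\inf\delta_{\hat n}^2=\varepsilon^2m\,S_\varrho(L).$$

*Proof.* For each list, form the delay line
$$x_\ell(k+1)=u(k),\qquad x_j(k+1)=\frac{s_j}{s_{j+1}}\,x_{j+1}(k)\quad(j<\ell).$$
Excite the lines one after another, each by a pulse of size $s_\ell$ followed by $\ell$ zero inputs. The state of the active line runs through $0,s_\ell e_\ell,\dots,s_1e_1,0$, where the $e_j$ are coordinate vectors. This gives the stated horizon, rank, and singular values. To satisfy (2), take $K_2=0$, $\beta$ large, and $K_1$ with large positive columns that are constant on each pulse window.

With $K=0$ and diagonal $Q$, condition (1) splits over the lines, so consider one line. Let $\mathcal T$ be the matrix that maps $c$ to $\varphi$ in Step 3 above. The symmetric matrix $\mathcal T^\top\operatorname{diag}(d)\mathcal T$ has positive entries, and (3) says that its largest eigenvalue $\vartheta$ is at most one. Let $c>0$ be its Perron eigenvector, and put $\varphi=\mathcal Tc$ and $c_{\ell+1}=0$. The eigenvalue equation reads
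$$d_j\varphi_j=\vartheta(\varrho c_j-c_{j+1}). \tag{10}$$
Set $q_j=c_j/(\varrho\varphi_j)$ and $q_{\ell+1}=0$. Then $q_1=1$, $0<q_j<1$ for $2\le j\le\ell$, and
$$\varrho^2q_j-\frac{q_{j+1}}{1-q_{j+1}}=\frac{\varrho c_j-c_{j+1}}{\varphi_j}\ge d_j .$$

Take $Q=\operatorname{diag}(q_js_j^2)$, and write $\tilde v_j=s_jv_j$, $\tilde b_j=s_jb_j$, and $\tilde v_0=0$. The left side of (1) equals
$$s_\ell^2(v_\ell-a)^2+\sum_{j\le\ell}\big[\varrho^2q_j\tilde v_j^2-q_j\tilde b_j^2+(\tilde v_{j-1}-\tilde b_j)^2\big].$$
The terms in $\tilde b_1$ cancel. Applying (8) for $j\ge2$ bounds the expression below by $\sum_jd_j\tilde v_j^2=|v|^2$. This proves (i).

For (ii), Theorem 3.1 gives the lower bound. The weights $d_j=1/\varphi_j^\star$ from (9) satisfy (10) with the positive vector $c^\star$ and $\vartheta=1$, so they are admissible by the Perron theorem. Take $m$ lists with $s_j^2=(1+\zeta)\varphi_j^\star$, where $\zeta>0$. They satisfy (3) with a margin, so appending $\hat n$ sufficiently large entries to the first list preserves admissibility. The record from (i) then has $\delta_{\hat n}^2=(1+\zeta)\varepsilon^2mS_\varrho(L)$. Let $\zeta\to0$. ∎

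**Remark 3.3.** For $m=1$, the two theorems characterize the attainable spectra. Positive numbers $s_1\le\dots\le s_n$ are the normalized singular values of some disturbance-free $\varrho$-certifying record from rest if and only if the weights $s_j^{-2}$ satisfy (3). For any $m$, letting $\varrho\to1$ in Theorem 3.2(ii) shows that the infimum over all tunings of the SDP is $\varepsilon^2m(1^2+\dots+L^2)$. For large $L$, this is asymptotic to $\varepsilon^2(n-\hat n)^3/(3m^2)$.

### C. Arbitrary Interfaces

Theorem 3.1 uses the common gain and the quadratic certificate. We now keep only the necessary condition that each consistent system be stabilizable. The following lemma turns it into a condition on the record, using the familiar description of $\mathcal C_2$ as a matrix ellipsoid [3], [5]. A vector $v\in\mathbb C^n$ is *isotropic* if $v^\top v=0$, that is, if its real and imaginary parts are orthogonal and equally long.

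**Lemma 3.4.** Suppose that every member of $\mathcal C_2$ is stabilizable. Then
$$|X_+^\top v-\lambda X^\top v|>\varepsilon\sqrt{T/2}\,|v| \tag{11}$$
for every nonzero isotropic $v$ and $|\lambda|=1$, and for every nonzero real $v$ and $\lambda=\pm1$.

*Proof.* Suppose that (11) fails. In the isotropic case, let the columns of $V$ be the normalized real and imaginary parts of $v$, and let $F$ be the rotation representing $\lambda$. In the real case, let $V=v/|v|$ and $F=\lambda$. In both cases, $V^\top V=I$ and $\|V^\top X_+-FV^\top X\|\le1$.

Let $\Pi$ be the orthogonal projector onto the row space of $H$. Put
$$E=X_+(I-\Pi)=W(I-\Pi),\qquad J=V^\top X_+\Pi-FV^\top X .$$
Then $EE^\top\preceq I$, and $EJ^\top=0$ gives $JJ^\top\preceq V^\top(I-EE^\top)V$. By (F4), $J=V^\top(I-EE^\top)^{1/2}\Gamma$ with $\|\Gamma\|\le1$. Since $J\Pi=J$, we may assume $\Gamma\Pi=\Gamma$. We can thus choose $S'=[B'\ A']$ with
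$$S'H=X_+\Pi-(I-EE^\top)^{1/2}\Gamma .$$
Its residual $E+(I-EE^\top)^{1/2}\Gamma$ has norm at most one, because $E\Gamma^\top=0$. Also, $V^\top S'H=[0\ \ FV^\top]H$. Adding $V([0\ \ FV^\top]-V^\top S')$ to $S'$ therefore preserves the residual and gives $V^\top B'=0$ and $V^\top A'=FV^\top$. This member of $\mathcal C_2$ is not stabilizable, a contradiction. ∎

To use the lemma, we construct many orthogonal signals that are close to sinusoids. The construction borrows the idea behind the Weyl–von Neumann theorem [17, Ch. X].

**Theorem 3.5.** Consider any record for which every member of $\mathcal C_2$ is stabilizable. If $n-\hat n\ge12(m+18)$, then
$$\delta_{\hat n}\ \ge\ \frac{\varepsilon\,(n-\hat n)^{3/2}}{100\,(m+18)} .$$

*Proof.* *Step 1: An orthogonal model of the time shift.* Put $\bar m=m+17$. Let $\mathcal V$ consist of the vectors orthogonal to the columns of $B$, to $x(0)$ and $x(T)$, and to 15 leading eigenvectors of $WW^\top$. Then $\dim\mathcal V\ge n-\bar m$. On $\mathcal V$, we have $|W^\top v|\le|v|/4$ and $|X_+^\top v|=|X^\top v|$. By (11), $X^\top$ is injective on $\mathcal V$.

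Let $\mathcal Y$ be the range of $X^\top$, with orthogonal projector $\Pi$, and let $\mathcal Y_0=X^\top\mathcal V$. The codimension of $\mathcal Y_0$ in $\mathcal Y$ is at most $\bar m$. For $v\in\mathcal V$, we have $X_+^\top v=X^\top A^\top v+W^\top v$, so $|(I-\Pi)X_+^\top v|\le|v|/4$.

Consequently, the maps $X^\top$ and $\Pi X_+^\top$ from $\mathcal V$ to $\mathcal Y$ have Gram operators that differ by at most $1/16$ in norm. Write their polar decompositions as $O_1P_1$ and $O_2P_2$, with isometries $O_1,O_2:\mathcal V\to\mathcal Y$. By (F3), $\|P_1-P_2\|\le1/4$. Choose an orthogonal map $O$ of $\mathcal Y$ with $OO_1=O_2$. Combining the errors inside and outside $\mathcal Y$ gives
$$|X_+^\top v-OX^\top v|\le|v|/\sqrt8$$
on $\mathcal V$, and hence on its complexification. For such $v$, whenever $(v,\lambda)$ is as in Lemma 3.4, it follows that
$$|v|^2\le8\,|(O-\lambda I)X^\top v|^2. \tag{12}$$

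In particular, the eigenspaces of $O$ at $\pm1$ meet $\mathcal Y_0$ trivially, so each has dimension at most $\bar m$. Let $\mathcal Z$ be the complex span of the eigenvectors whose eigenvalues lie in the open upper half-plane. Then $N=\dim\mathcal Z\ge(n-3\bar m)/2$, and $\mathcal Z$ is orthogonal to its complex conjugate. On $\mathcal Z$, write $O=e^{\mathrm i\Theta}$, where $\Theta$ is Hermitian with spectrum in $(0,\pi)$.

*Step 2: Almost-eigenvectors.* Put
$$j=\lfloor(n-\hat n-5\bar m-2)/6\rfloor,\qquad k=\bar m+1+j.$$
Then $j\ge(n-\hat n)/12$ and $2(N-k)\ge\hat n+4j$. Starting from $\mathcal Z_N=\mathcal Z$, we remove one direction at each stage $t=N,\dots,k+1$.

Let $\Theta_t$ be the compression of $\Theta$ to the $t$-dimensional space $\mathcal Z_t$, with eigenvalues $\theta_1\le\dots\le\theta_t$. The $t-\bar m-1$ differences $\theta_{i+\bar m+1}-\theta_i$ sum to at most $\pi(\bar m+1)$. Hence some $\bar m+2$ consecutive eigenvalues lie within
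$$b_t=\frac{\pi(\bar m+1)}{2(t-\bar m-1)}$$
of a real number $\omega_t$. The span of their eigenvectors meets the complexification of $\mathcal Y_0$ in dimension at least two.

A complex quadratic form in two or more variables has a nontrivial zero. This intersection therefore contains a unit vector $y_t=X^\top v_t$, with $v_t$ isotropic and in the complexification of $\mathcal V$. By construction, $|(\Theta_t-\omega_tI)y_t|\le b_t$. Let $\mathcal Z_{t-1}$ be the orthogonal complement of $y_t$ in $\mathcal Z_t$.

*Step 3: Summation.* For each $t$,
$$|(\Theta-\omega_tI)y_t|^2\le b_t^2+\sum_{t'>t}|y_{t'}^*\Theta y_t|^2 .$$
For fixed $t'$, Bessel's inequality in $\mathcal Z_{t'}$ gives $\sum_{t<t'}|y_t^*\Theta y_{t'}|^2\le b_{t'}^2$. Using (12) and $|e^{\mathrm i\theta}-e^{\mathrm i\omega}|\le|\theta-\omega|$, we conclude that
$$\sum_{t>k}|v_t|^2\le16\sum_{t>k}b_t^2\le\frac{4\pi^2(\bar m+1)^2}{j}.$$

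The vectors $y_t$ and their conjugates form an orthonormal family of size at least $\hat n+4j$. By (F2),
$$\sum_{i\le\hat n+4j}\sigma_i^{-2}\le\frac{8\pi^2(\bar m+1)^2}{j}.$$
Cauchy–Schwarz on the last $4j$ of these indices yields
$$\frac{\delta_{\hat n}^2}{\varepsilon^2}=\sum_{i>\hat n}\sigma_i^2\ge\frac{2j^3}{\pi^2(m+18)^2}\ge\frac{(n-\hat n)^3}{10^4(m+18)^2}.\qquad\blacksquare$$

By Remark 3.3, this order is attained by records on which the SDP of [1] is feasible, whenever $m$ divides $n-\hat n$.

## IV. Discussion

### A. Feasibility and the Closeness Certificate

With $\hat n=0$, inequality (4) is a necessary condition for feasibility of the SDP. For large $n/m$, the state amplitude must be at least of order $\varepsilon n^{3/2}/m$. Neither the rank condition of [1] nor a longer experiment relaxes this requirement.

The bound also links the two directions of approximation. Let $\gamma$ be the closeness bound delivered by [1, Theorems 2.4 and 3.3]. Its disturbance term alone gives $\gamma^2\ge\varepsilon^2(1+1/\mu_3)/(1-\kappa)$. With $t=1/(1+\mu_3)$, we have $\kappa\ge\varrho^2/t$, and so
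$$\varepsilon^2/\gamma^2\le(1-t)(1-\varrho^2/t)\le(1-\varrho)^2 .$$
Thus $\varrho\le1-\varepsilon/\gamma$. With $p$ and $L$ as in Theorem 3.1,
$$\delta_{\hat n}^2\ge\varepsilon^2p\,S_{1-\varepsilon/\gamma}(L).$$
A tighter certificate that the system follows the ROM therefore raises the lower bound on the reverse error.

### B. Samplewise Disturbance Bounds

A method could instead certify only the smaller set
$$\mathcal C_\infty=\{(A',B'):\ |x(k+1)-A'x(k)-B'u(k)|\le\varepsilon\ \text{ for all }k<T\}.$$
For disturbance-free records, this weakens the obstruction without removing it.

**Proposition 4.1.**

(i) Suppose that $W=0$, every member of $\mathcal C_\infty$ is stabilizable, and $N=\lfloor n/(3(\hat n+m+2))\rfloor\ge1$. Then every trajectory of every ROM of order $\hat n$ satisfies
$$\max_{k<T}|x(k)-\hat y(k)|>\varepsilon N/48 .$$

(ii) If $m$ divides $n$, some system has a disturbance-free record with $\max_k|x(k)|\le16\varepsilon n/m$ for which every member of $\mathcal C_\infty$ has $\|A'\|<1$.

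*Proof.* Suppose that (i) fails. By counting dimensions, choose $v_0\ne0$ such that every $v_i=(A^\top)^iv_0$, $0\le i\le3N-3$, is orthogonal to $x(0)$, $x(T)$, and the columns of $B$ and $\hat C$. For $v$ in their span, define $f_v(k)=v^\top x(k)$ for $0\le k\le T$, extended by zero to $\mathbb Z$. Then
$$\|f_v\|_\infty\le\varepsilon N|v|/48,\qquad f_{v_i}=O^if_{v_0},$$
where $O$ now denotes the left shift.

It suffices to find a nonzero subspace $\mathcal E$ of this span and a linear map $F:\mathcal E\to\mathcal E$, with eigenvalues of modulus one, such that
$$\|Of_v-f_{Fv}\|_\infty\le(48/N)\|f_v\|_\infty\qquad(v\in\mathcal E). \tag{13}$$
Indeed, let $A'^\top$ equal $F$ on $\mathcal E$ and $A^\top$ on $\mathcal E^\perp$. The residuals of $(A',B)$ lie in $\mathcal E$ and have norm at most $\varepsilon$. This pair is then an unstabilizable member of $\mathcal C_\infty$.

If $f_{v_0}=0$, take $F=1$ on the line through $v_0$. Otherwise the shifts of $f_{v_0}$ are linearly independent, so we may identify $v$ with $f_v$.

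*A complex almost-eigenvector.* We use a change-of-window argument from time–frequency analysis [18, Ch. 11]. For a finitely supported sequence $\chi$, let
$$\mathcal N(\chi)=\max_{|\lambda|=1}\Big\|\sum_i\chi_i\lambda^{-i}O^if_{v_0}\Big\|_\infty .$$
This norm is invariant under translation and modulation of $\chi$. Put
$$\tau_i=\max(0,1-|i-N+1|/N),\qquad\chi_i=(\tau_i+\dots+\tau_{i-N+1})/N .$$
Since the Fejér kernel is nonnegative with mean one, multiplication by $\tau$ is an average of modulations and does not increase $\mathcal N$. The translates of $\chi$ by multiples of $N$ sum to one, and at most four meet the support of $\tau$. Hence $\mathcal N(\tau)\le4\mathcal N(\chi)$.

The sequence $\chi$ is supported in $[0,3N-3]$, and $\chi_i-\chi_{i-1}=(\tau_i-\tau_{i-N})/N$. Take $\lambda=e^{\mathrm i\omega}$ attaining $\mathcal N(\chi)$, and let $y$ be the corresponding sum divided by $\mathcal N(\chi)$. Summation by parts gives
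$$\|y\|_\infty=1,\qquad\|Oy-\lambda y\|_\infty\le\xi:=8/N .$$

*Passage to a real subspace.* Put $y_t=\operatorname{Re}(e^{\mathrm it}y)$, so that $\|Oy_t-y_{t+\omega}\|_\infty\le\xi$. If $\|y_t\|_\infty\ge1/6$ for all $t$, the rotation $y_t\mapsto y_{t+\omega}$ satisfies (13).

Otherwise, after a change of phase, $\|y_0\|_\infty<1/6$, and hence $\|y_{\pi/2}\|_\infty>0.98$. Let $\alpha=\operatorname{dist}(\omega,\pi\mathbb Z)$. If $\alpha>0$, then $l=\lfloor\pi/(2\alpha)\rfloor$ has $l\alpha\in[\pi/4,\pi/2]$. Since $O$ is an isometry,
$$\frac{0.98-1/6}{\sqrt2}\le\|y_{l\omega}\|_\infty\le\frac16+l\xi .$$
Thus $l\xi>0.4$ and $\alpha\le4\xi$, and the latter also holds if $\alpha=0$. For $t$ with $\|y_t\|_\infty=1$, one choice of sign gives $\|Oy_t\mp y_t\|_\infty\le\xi+\alpha\le5\xi$. So (13) holds on this line with $F=\pm1$, which proves (i).

For (ii), put $\ell=n/m$ and take $m$ delay lines of length $\ell$ with gain $1-1/(2\ell)$ per stage. Any point of norm $8\ell\varepsilon$ can be reached from rest through states of norm at most $16\ell\varepsilon$. Let $\xi$ range over a $\tfrac12$-net of the unit sphere. Visit each point $8\ell\varepsilon\xi$ in this way, and then apply zero input until the state vanishes. Every member of $\mathcal C_\infty$ has $|(A'-A)\xi|\le1/(8\ell)$ on the net. Hence $\|A'-A\|\le1/(4\ell)$ and $\|A'\|\le1-1/(4\ell)$. ∎

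For disturbance-free records with $\hat n=O(m)$ and large integer $n/m$, the least peak error is therefore of order $\varepsilon n/m$. Samplewise bounds can save a factor of order $\sqrt n$ relative to Theorem 3.5, although our construction uses an exponentially long experiment.

### C. Limitations

The bounds concern the full-state output used in [1]. They measure error against the noise level, so they do not exclude a small error relative to a very large signal. They also assume that no prior knowledge removes systems from the consistent set.

Exactness of (4) is proved only for disturbance-free records from rest with $m$ dividing $n-\hat n$. The extremal systems are specially chosen, and a given system may require much more. The constants in Theorem 3.5 and Proposition 4.1 are not optimized.

## V. Illustrative Examples

Take $m=1$, $L=3$, and $\varrho\to1$. Then (9) gives $c^\star=(3,2,1)$ and $\varphi^\star=(3,5,6)$. In the limit, the three discarded states of the extremal line carry mean-square energies $3\varepsilon^2$, $5\varepsilon^2$, and $6\varepsilon^2$. The total is $14\varepsilon^2=(1^2+2^2+3^2)\varepsilon^2$.

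Next, consider the parameters of the six-state case study in [1], which reports a closeness bound of $0.0436$. There $m=\hat n=2$, $\varepsilon=1.5\times10^{-3}$, $\kappa=0.81$, and $\mu_1+\mu_2+\mu_3=0.2499$, so $\varrho\approx0.805$. Suppose that the SDP with these parameters is feasible for some system with $100$ states and nonzero disturbance and initial state. Theorem 3.1 applies with $p=4$, $r=2$, and $L=24$. Keeping only the last term of $S_\varrho(24)$ gives
$$\delta_2\ \ge\ 2\varepsilon\,\frac{\varrho^{-24}-1}{1-\varrho}\ >\ 2.7 .$$
Every second-order ROM then misses the recorded trajectory by more than $1800\,\varepsilon$ in root mean square.

## VI. Conclusion

A record that passes the SDP of [1] must carry substantial energy outside every low-dimensional subspace when there are many states per input. For disturbance-free experiments from rest that discard $L$ states per input, the exact infimum of this energy is $\varepsilon^2mS_\varrho(L)$. Under the same energy bound, its cubic growth in $L$ persists for all admissible disturbances and all interfaces. Two questions remain open: the exact constant for arbitrary interfaces, and the sharp dependence on $\hat n$ under samplewise bounds.

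## References

[1] B. Samari, H. Sandberg, K. H. Johansson, and A. Lavaei, "From noisy data to hierarchical control: A model-order-reduction framework," arXiv:2603.25057, 2026.

[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, 2009.

[3] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Syst. Control Lett.*, vol. 154, 2021.

[6] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

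[7] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. Conf. Learning Theory*, 2022.

[8] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

[9] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[10] A. C. Antoulas, D. C. Sorensen, and Y. Zhou, "On the decay rate of Hankel singular values and related issues," *Syst. Control Lett.*, vol. 46, 2002.

[11] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, 2014.

[12] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205, 2015.

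[13] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[14] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[16] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[17] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[18] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.
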